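\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\SP}{\mathcal{SP}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem*{hypothesis}{Hypothesis (H)}

\begin{document}

\title{Damping Noise-Folding in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Beyond $\ell_1$-Minimization, up to a Conditionally Sharp Threshold}
\maketitle

\begin{abstract}
Noise added to a $k$-sparse signal before measurement can be damped, uniformly over all signals, exactly when the kernel of the encoder contains no almost $2k$-sparse vector. We ask when this is possible in polynomial time. Fix $t\ge2$ and assume that every kernel vector has at least the fraction $1/\Phi$ of its $\ell_p^p$-mass outside any $\lceil tk\rceil$ entries. For $p=2$, $\ell_1$-minimization succeeds if $\Phi<(\sqrt t+\sqrt{t-1})^2$ and can fail above this value. We construct a deterministic decoder which is instance optimal, and runs in polynomial time, for every fixed $\Phi$ below a larger threshold $\Phi^*(t)>7t-5$. The threshold is given by a variational formula for the truncated quadratic potential. For $t=2$ it lies between $9.3$ and $10$, against $5.83$ for $\ell_1$-minimization. Assuming the conjectured hardness of certain Gaussian single-index models with linearly many samples, we prove that no polynomial-time decoder has this guarantee above $\Phi^*(t)$, and that for $1\le p<2$ none improves on the threshold of $\ell_1$-minimization.

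\medskip
\noindent Noise folding in compressed sensing, support identification, instance optimality, $\ell_1$-minimization, computational thresholds.

\medskip
\noindent 2020 Math Subject Classification: 94A12, 68Q17, 68Q25, 90C26
\end{abstract}

\section{Introduction}

Compressive sensing seeks a vector $x\in\R^N$ with few relevant entries from the data
\[
y=Ax,\qquad A\in\R^{m\times N},\quad m<N.
\]
If the other entries of $x$ carry noise, the encoder mixes it into the relevant ones, and the variance of white noise is multiplied by about $N/m$. This is the \emph{noise-folding} phenomenon \cite{AE}. Artina, Fornasier and Peter \cite{AFP} studied it deterministically, for $1\le p\le2$ and $r>\eta>0$, on the class
\[
\Ss^p_{\eta,k,r}=\big\{x\in\R^N:\ \#S_r(x)\le k,\ \|x|_{S_r(x)^c}\|_p\le\eta\big\},\qquad S_r(x)=\{i:|x_i|>r\}.
\]
They proposed to improve on $\ell_1$-minimization by following it with iterative hard thresholding, or with a local minimization of a regularization of the \emph{selective $p$-potential}
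\[
\SP^p_\tau(x)=\sum_{j=1}^N\min(|x_j|,\tau)^p .
\]
Their guarantees \cite[Theorems 4 and 5]{AFP} assume that the local method reaches an objective value as good as that of the unknown signal, while global minimization is NP-hard in general \cite{AW}. This leaves a basic question. Can an efficient decoder provably damp the noise where $\ell_1$-minimization cannot, and how far can efficient decoders go?

Without a restriction on the running time the answer is known. Let $\sigma_s(x)_p$ be the $\ell_p$-distance from $x$ to the $s$-sparse vectors. We call \emph{folding factor} of $A$, and denote by $\Phi_{s,p}(A)$, the least $\Phi\ge1$ such that
\begin{equation}\label{eq:fold}
\|h\|_p^p\le\Phi\,\sigma_s(h)_p^p\qquad\text{for all }h\in\ker A .
\end{equation}
Some decoder has error $O(\sigma_k(x)_p)$ for all $x$ if and only if $\Phi_{2k,p}(A)=O(1)$ \cite{CDD}. We therefore fix $t\ge2$ and $\Phi$, and ask for a polynomial-time decoder which has this error for \emph{every} encoder with $\Phi_{\lceil tk\rceil,p}(A)\le\Phi$. Such a decoder also identifies $S_r(x)$ on $\Ss^p_{\eta,k,r}$ when $r/\eta$ exceeds an explicit constant (Proposition~\ref{prop:supp}).

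The benchmark is $\ell_1$-minimization, which works below, and can fail above, the value
\begin{equation}\label{eq:Psi}
\Psi_p(t)=\inf_{0<\alpha<1/(t-1)}\frac{1+\alpha^{1-p}}{1-(t-1)\alpha},\qquad
\Psi_1(t)=2,\quad\Psi_2(t)=(\sqrt t+\sqrt{t-1})^2 .
\end{equation}
Our first main result is that for $p=2$ one can do considerably better. Theorem~\ref{thm:main} gives a polynomial-time decoder for every fixed $\Phi<\Phi^*(t)$, where $\Phi^*(t)$ is defined by a variational formula, and Theorem~\ref{thm:num} shows that
\[
\Psi_2(t)<4t-2<7t-5<\Phi^*(t)\le10t+2,\qquad\Psi_2(2)\approx5.83,\qquad9.3<\Phi^*(2)\le10 .
\]
These statements are unconditional, and involve no randomness in the encoder or in the signal.

Our second main result, Theorem~\ref{thm:hard}, says that nothing more is possible. The threshold for all polynomial-time decoders is $\Phi^*(t)$ for $p=2$, and $\Psi_p(t)$ for $1\le p<2$. For $p=1$ this makes the classical null space property the exact limit. Theorem~\ref{thm:hard} is conditional on an average-case hardness conjecture, Hypothesis (H) of Section~\ref{sec:hard}.

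The two results have a common source. The analysis of $\ell_1$-minimization applies \eqref{eq:fold} to one vector, the decoding error $z$. Our decoder learns a Gaussian vector $g\in\ker A$ whose entries have, on suitable groups of indices, the same variances as those of $z$. It can get stuck only if \eqref{eq:fold} holds for all combinations of $z$ and $g$. Conversely, a random kernel can hide $z$ in such a way that every kernel vector looks like one of these combinations.

The value $\Psi_2(t)$ is the sharp restricted isometry bound of Cai and Zhang \cite{CZ}, written as a condition number, and the extremal examples go back to Davies and Gribonval \cite{DG}. Related algorithms \cite{AS} and hardness results \cite{BDT,GVV,KKMR,LMW} for sparse regression concern orders of growth, in a condition number or in the number of samples. The recent limits on support identification in \cite{CLTZ} are information-theoretic. We know of no earlier polynomial-time decoder that passes $\Psi_2(t)$ under \eqref{eq:fold}, and of no earlier matching computational threshold for this problem.

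Several tools are borrowed. We use matrix multiplicative weights \cite{AK} as in the online learning of quantum states \cite{ACHKN}, and calibration of means and variances in the sense of \cite{HKRR,JLPRV}. Sampling from a surrogate covariance, after removing its dominant directions, comes from the rounding of semidefinite programs \cite{BKS,BRS}. Turning the obstruction to an algorithm into a hard instance follows the pattern of \cite{Rag}.

In Section~\ref{sec:CS} we fix the terminology. Section~\ref{sec:SI} derives support identification from damping and describes the range of $\ell_1$-minimization. The new decoder is constructed in Section~\ref{sec:cal}, the converse is proved in Section~\ref{sec:hard}, and Section~\ref{sec:num} estimates $\Phi^*(t)$.

\section{Compressive sensing}\label{sec:CS}

We write $\F(y)=\{u:Au=y\}$, and $x_{[k]}$ for a best $k$-term approximation of $x$. Norms without an index are Euclidean or spectral. Throughout, $t\ge2$ and $s=\lceil tk\rceil$. Running times count operations on real numbers. Symmetric eigendecompositions and norm minimizations under linear and norm constraints are treated as polynomial-time primitives.

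\begin{definition}[Damping decoder]
A \emph{$(p,t,\Phi)$-damping decoder} is an algorithm which receives $A$, $k$, $y=Ax$ and $L\in\mathbb N$, runs in time polynomial in $N$ and $L$, and returns $x^*$ such that
\[
\|x-x^*\|_p\le C\sigma_k(x)_p+2^{-L}\|x\|_p
\]
for all $x\in\R^N$, whenever $\Phi_{s,p}(A)\le\Phi$. The constant $C$ and the polynomial may depend only on $p$, $t$ and $\Phi$.
\end{definition}

\begin{lemma}\label{lem:basic}
If $\Phi_{s,p}(A)\le\Phi$ and $x,u\in\F(y)$, then
\begin{equation}\label{eq:proxy}
\|x-u\|_p\le\Phi^{1/p}\big(\sigma_k(x)_p+\sigma_k(u)_p\big).
\end{equation}
Moreover, for $s\le N$ and every $h\in\R^N$,
\begin{equation}\label{eq:SP}
\sigma_s(h)_p^p=\max_{\tau\ge0}\big(\SP^p_\tau(h)-s\tau^p\big),
\end{equation}
and the maximum is attained at some $\tau$ with $s\tau^p\le\|h\|_p^p$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:fold} and $\sigma_{2k}(x-u)_p\le\sigma_k(x)_p+\sigma_k(u)_p$. For the second, the $s$ largest entries contribute at most $s\tau^p$ to $\SP^p_\tau(h)$, and the others at most $\sigma_s(h)_p^p$. Both bounds are equalities if $\tau$ is the $s$-th largest of the $|h_j|$.
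\end{proof}

By \eqref{eq:proxy}, to obtain a damping decoder it suffices to find $u\in\F(y)$ with
\begin{equation}\label{eq:goal}
\sigma_k(u)_p\le C\max\big(\sigma_k(x)_p,\,2^{-L}\|x\|_p\big),
\end{equation}
and to increase $L$ by a constant.

\begin{remark}\label{rem:rip}
The folding factor is related to the usual conditions as follows.
\begin{enumerate}[(i)]
\item We have $\Phi_{s,1}(A)=1+\gamma_s$, where $\gamma_s$ is the constant of the null space property.
\item Suppose that $\|A\|\le1$ and $\|Av\|\ge(1-\delta_s)\|v\|$ for $s$-sparse $v$, as in \cite[Theorem 5]{AFP}. Since $\|Av\|\le\dist(v,\ker A)$, the angle between $\ker A$ and any coordinate subspace of dimension $s$ has sine at least $1-\delta_s$. Hence $\Phi_{s,2}(A)\le(1-\delta_s)^{-2}$, with equality for orthonormal rows and the best $\delta_s$. A matrix with orthonormal rows has a column of squared norm at most $m/N$, so that always $\Phi_{s,2}(A)\ge N/m$. Uniform damping for $p=2$ thus requires $m$ proportional to $N$, whatever the decoder.
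\end{enumerate}
\end{remark}

\section{Support identification}\label{sec:SI}

\subsection{From damping to support identification}

The following statement combines a finite search with the uniqueness argument of \cite[Theorem 3]{AFP}.

\begin{proposition}\label{prop:supp}
Let $\Phi>1$ and assume that a $(p,t,\Phi)$-damping decoder exists. If $\Phi_{s,p}(A)\le\Phi$ and
\[
r>\big(1+2(\Phi-1)^{1/p}\big)\eta,
\]
then for every $x\in\Ss^p_{\eta,k,r}$ the set $S_r(x)$ can be computed from $Ax$ and a bound $R\ge\|x\|_p$ in time polynomial in $N$ and $\log(2+R/\eta)$.
\end{proposition}
\begin{proof}
Let $S=S_r(x)$. Compute $x^*$ with $\|x-x^*\|_p\le C\eta$, and let $T_0=S_{(r+\eta)/2}(x^*)$. Every $i\in S\triangle T_0$ satisfies $|x_i-x_i^*|\ge(r-\eta)/2$, so that $\#(S\triangle T_0)\le C^p/(\Phi-1)$. Enumerate the sets $T$ with $\#T\le k$ within this distance of $T_0$, and retain those for which some $u\in\F(y)$ has $\|u|_{T^c}\|_p\le\eta$. The set $S$ is retained. If $T$ were retained and $i\in S\setminus T$, then $h=x-u$ would satisfy
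\[
r-\eta<|h_i|\le\|h|_{S\cup T}\|_p\le(\Phi-1)^{1/p}\|h|_{(S\cup T)^c}\|_p\le2(\Phi-1)^{1/p}\eta,
\]
which is excluded. Hence $S$ is the smallest retained set.
\end{proof}

\subsection{The $\ell_1$-minimization result}

The arguments in the rest of this section are classical in substance, compare \cite{CZ,DG}. We need them for all $p\in[1,2]$.

\begin{theorem}\label{thm:l1}
Let $1\le p\le2$ and $\Phi<\Psi_p(t)$. Then the convex programs
\begin{equation}\label{eq:l1}
\min_{u,v}\big\{\|v\|_1:\ Au=y,\ \|u-v\|_p\le\eta\big\}
\end{equation}
yield a $(p,t,\Phi)$-damping decoder.
\end{theorem}
\begin{proof}
Assume first that $\sigma_k(x)_p\le\eta$. Let $(u,v)$ solve \eqref{eq:l1}, let $S\supset\supp x_{[k]}$ have $k$ elements, and put $d=v-x_{[k]}$. As $(x,x_{[k]})$ is feasible, $\|d|_{S^c}\|_1\le\|d|_S\|_1$. We claim that
\begin{equation}\label{eq:cone}
\Psi_p(t)\,\sigma_s(d)_p^p\le\|d\|_p^p .
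\end{equation}
We may assume $\sigma_s(d)_p>0$ and $\|d|_S\|_1=k$. Let $T$ index the $s-k$ largest entries of $d$ outside $S$, and let $\alpha$ be the smallest of their absolute values. Then
\[
\|d|_{S\cup T}\|_p^p\ge k\big(1+(t-1)\alpha^p\big),\qquad
0<\|d|_{(S\cup T)^c}\|_p^p\le k\alpha^{p-1}\big(1-(t-1)\alpha\big),
\]
and \eqref{eq:cone} follows from \eqref{eq:Psi}. The kernel vector $h=u-x$ satisfies $\|h-d\|_p\le2\eta$. Therefore
\[
\Phi^{-1/p}\|h\|_p\le\sigma_s(h)_p\le\Psi_p(t)^{-1/p}\|h\|_p+4\eta,
\]
so that $\|h\|_p\le C\eta$ and $\sigma_k(u)_p\le(C+1)\eta$.

In general, let $u_0$ minimize $\|\cdot\|_p$ on $\F(y)$, and solve \eqref{eq:l1} for $\eta=2^{-i}\|u_0\|_p$, $i=0,\dots,L$. Among $u_0$ and the resulting vectors $u$, one with the least $\sigma_k(\cdot)_p$ satisfies \eqref{eq:goal}.
\end{proof}

\subsection{The limits of $\ell_1$-minimization as a warm up}

\begin{proposition}\label{prop:fail}
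For $\Phi>\Psi_p(t)$ there are $k$, an encoder with $\Phi_{s,p}(A)\le\Phi$, and a $k$-sparse $x\neq0$ such that the $\ell_1$-minimizer $x^*$ on $\F(Ax)$ vanishes on $\supp x$. It is a fixed point of iteratively re-weighted $\ell_1$-minimization. For fixed thresholds and $x$ scaled by a large factor, it is also a fixed point of iterative hard thresholding and a strict local minimizer of the selective potential on $\F(Ax)$.
\end{proposition}
\begin{proof}
Take $\alpha$ such that the quotient in \eqref{eq:Psi} is below $\Phi$, and let $N-k=\lceil k/\alpha\rceil-1$. Let $\ker A$ be spanned by the vector $h$ which equals $1$ on $S=\{1,\dots,k\}$ and $-\alpha$ elsewhere. As $k\to\infty$, the folding factor tends to that quotient. For $x=\one_S$ we have $\|x-\mu h\|_1=k|1-\mu|+(N-k)\alpha|\mu|$, with $(N-k)\alpha<k$. Hence $x^*=\alpha\one_{S^c}$. Re-weighting puts larger weights on $S$ than on $S^c$, and so keeps the minimizer. The last two claims hold once the nonzero entries of the feasible vector $x^*$ exceed the thresholds.
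\end{proof}

\section{Decoding by calibration}\label{sec:cal}

\subsection{Profiles and the threshold}

We first describe the situations in which a decoder may get stuck. In the next definition, $X$ stands for a randomly chosen entry of the signal, and $c$ for what the decoder knows about its index.

\begin{definition}[Profile]\label{def:profile}
A \emph{profile} is a pair $(X,c)$ of finitely valued random variables, with $X$ real, such that $Z=X-\E[X\mid c]$ is not almost surely zero. Put $\rho=\Prob(X\ne0)$ and $V=\E[Z^2\mid c]^{1/2}$. With an independent standard normal variable $G$, let
\[
H_\theta=Z\cos\theta+VG\sin\theta,\qquad
\Lambda_p(X,c)=\inf_{0\le\theta\le\pi/2}\ \sup_{\tau\ge0}\ \frac{\E\min(|H_\theta|,\tau)^p-t\rho\tau^p}{\E|H_\theta|^p}.
\]
We define the threshold $\Phi^*(t)$ by
\[
\frac1{\Phi^*(t)}=\sup_{(X,c)}\Lambda_2(X,c).
\]
\end{definition}

Notice that $\E H_\theta^2=\E Z^2$, and that the numerator is the analogue of \eqref{eq:SP}.

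\begin{theorem}\label{thm:main}
For every $t\ge2$ and $1<\Phi<\Phi^*(t)$ there is a deterministic $(2,t,\Phi)$-damping decoder.
\end{theorem}

\subsection{The algorithm}

Let $K=\ker A$, which we may assume to be nonzero, and let $P$ be the orthogonal projection onto $K$. We fix a small $\delta=\delta(t,\Phi)$, with $1/\delta$ an integer, and put $\eps=\delta^4$. Divide $[-1/\delta,1/\delta]$ into intervals of length $\eps$. These intervals, together with the complement of their union, are the \emph{bins}. Let $n_c=(2\delta^{-5}+1)^2$ be the number of pairs of bins.

Algorithm~\ref{alg} receives a feasible vector $u$ and a guess $\ell$ of its distance to the signal. It explores a tree whose nodes are symmetric operators $M$ on $K$.

\begin{algorithm}
\caption{The list of directions $\mathcal D(u,\ell)$}\label{alg}
\begin{algorithmic}
\State Take $M=0$ as the root.
\For{each node $M$ of depth at most $4\eps^{-2}\log N$}
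\State Let $\Gamma=e^M/\tr e^M$ on $K$, extended by zero on $K^\perp$.
\State Let $\nu_j=\sqrt{\Gamma_{jj}}$, and let $e$ be a top unit eigenvector of $\Gamma$.
\State Group the indices $j$ into \emph{cells}, by the bins of $\sqrt k\,u_j/\ell$ and of $\sqrt k\,\nu_j$.
\State Let $I=\{j:\sqrt k\,|u_j|/\ell\le1/\delta\}$ and $w=(u-\bar u)|_I$.
\State Let $W$ be the span of $e$, $w$ and the indicator vectors of the cells.
\State Add to $\mathcal D(u,\ell)$ an orthonormal basis of $W$, with both signs.
\State Create the children $M+\frac\eps2PQP$, one for each \emph{test} $Q$.
\EndFor
\end{algorithmic}
\end{algorithm}

Here a bar denotes averaging over each cell. The tests at a node are the matrix $-ee^T$ and the diagonal matrices with entries $\pm1$ that are constant on each cell. A node has at most $2^{n_c}+1$ children, so the tree has polynomial size.

\subsection{Analysis of the algorithm}

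\begin{lemma}\label{lem:dir}
Let $\Phi_{s,2}(A)\le\Phi<\Phi^*(t)$, and let $\delta$ be small enough in terms of $t$ and $\Phi$. Suppose that $x,u\in\F(y)$ and $\ell>0$ satisfy
\[
\ell\le\|x-u\|\le2\ell,\qquad\sigma_k(x)_2\le\eps\ell .
\]
Then some $v\in\mathcal D(u,\ell)$ satisfies $\langle x-u,v\rangle\ge\gamma\ell$, where $\gamma=\eps/\sqrt{n_c+2}$.
\end{lemma}
\begin{proof}
Put $z=x-u\in K$. By scaling we may assume $\|z\|=1$, so that $1/2\le\ell\le1$. The constants in $O(\cdot)$ depend only on $t$. We use the notation
\[
\psi_\tau(\mu,\nu)=\E\min\big((\mu+\nu G)^2,\tau^2\big).
\]

\emph{Step 1: a calibrated node.} The quantity $\Pi(M)=\log\tr e^M-\langle z,Mz\rangle$ is nonnegative, and $\Pi(0)\le\log N$. Suppose that a test satisfies $\langle z,Qz\rangle-\tr(\Gamma Q)\ge\eps$. We have $\|Q\|\le1$, and $\exp(a)\le1+a+a^2$ for $|a|\le1$. The Golden--Thompson inequality $\tr e^{M+M'}\le\tr(e^Me^{M'})$ therefore gives
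\[
\Pi\big(M+\tfrac\eps2PQP\big)\le\Pi(M)+\tfrac\eps2\big(\tr(\Gamma Q)-\langle z,Qz\rangle\big)+\tfrac{\eps^2}4\le\Pi(M)-\tfrac{\eps^2}4 .
\]
Following such tests from the root, we reach within the allowed depth a node at which there is none. At this node,
\begin{equation}\label{eq:cal}
\sum_{\text{cells }c}\big|\,\|z|_c\|^2-\|\nu|_c\|^2\big|\le\eps,\qquad\|\Gamma\|\le\eps+\langle z,e\rangle^2 .
\end{equation}
The lemma follows if the projection of $z$ onto $W$ has norm at least $\eps$. We assume the contrary, so that
\begin{equation}\label{eq:stuck}
\|\bar z\|\le\eps,\qquad|\langle z,w\rangle|\le\eps\|w\|,\qquad\|\Gamma\|\le2\eps,
\end{equation}
and derive a contradiction.

\emph{Step 2: the profile of the node.} Let $\xi=x_{[k]}$, $S=\supp\xi$ and $n=x-\xi$. Then $\|n\|\le\eps$ and $\|\xi-u\|\le2$. By the choice of the bins, $\|w|_S\|\le\eps$ and $\|\xi|_I\|\le\|u|_{S\cap I}\|+2\le1/\delta+2$. Since $I$ is a union of cells,
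\[
\|w\|^2=\langle u,w\rangle=\langle\xi+n-z,w\rangle\le(1/\delta+2)\eps+2\eps\|w\|,
\]
and hence $\|w\|=O(\delta)$.

Define $X=\xi$ on $I$ and $X=z$ on $I^c$. For $j\notin I\cup S$ we have $|\xi_j-u_j|>\ell/(\delta\sqrt k)$, so that
\begin{equation}\label{eq:suppX}
\#\supp X\le(1+16\delta^2)k .
\end{equation}
The vector $Z=X-\bar X$ equals $z-\bar z+w-(n-\bar n)|_I$. Let $V_j$ and $\tilde\nu_j$ be the root mean squares of $Z$ and of $\nu$ over the cell of $j$. From \eqref{eq:cal}, \eqref{eq:stuck} and the inequality $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$, we get
\begin{equation}\label{eq:close}
\|Z-z\|=O(\delta),\qquad
\|V-\tilde\nu\|=\Big(\sum_c\big(\|Z|_c\|-\|\nu|_c\|\big)^2\Big)^{1/2}\le\|Z-z\|+\sqrt\eps=O(\delta).
\end{equation}
For a uniformly random index $j$, the entry $X_j$ and the cell of $j$ form a profile. By Definition~\ref{def:profile}, \eqref{eq:suppX} and $tk\le s$, there are $a=\cos\theta$ and $b=\sin\theta$ such that
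\begin{equation}\label{eq:upper}
\sum_j\psi_\tau(aZ_j,bV_j)-s\tau^2\le\frac1{\Phi^*(t)}+O(\delta)\qquad\text{whenever }s\tau^2\le2 .
\end{equation}

\emph{Step 3: artificial noise in the kernel.} Let $g$ be a centered Gaussian vector with covariance $\Gamma$. Then $h=az+bg$ lies in $K$, and $\E\|h\|^2=1$. The gradient of $\SP^2_\tau$ at $h$ has norm at most $2\|h\|$. By the Gaussian Poincar\'e inequality, $\SP^2_\tau(h)$ has variance at most $4\|\Gamma\|\le8\eps$, and so does $\|h\|^2$.

Consider the grid of values $\tau$ with $s\tau^2\in\{\delta,2\delta,\dots,2\}$. Since $(2/\delta+1)\,8\eps/\delta^2<1$ for small $\delta$, Chebyshev's inequality provides a realization of $h$ for which $\|h\|^2$, and $\SP^2_\tau(h)$ for all $\tau$ in the grid, are within $\delta$ of their means. For this realization, $\sigma_s(h)_2^2\ge(1-\delta)/\Phi$ by \eqref{eq:fold}. Rounding the maximizer in \eqref{eq:SP} up to the grid loses at most $\delta$. Thus there is a $\tau$ with $\delta\le s\tau^2\le2$ and
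\begin{equation}\label{eq:lower}
\sum_j\psi_\tau(az_j,b\nu_j)-s\tau^2\ge\frac1\Phi-3\delta .
\end{equation}

\emph{Step 4: comparison.} We show that the sums in \eqref{eq:upper} and \eqref{eq:lower} differ by $O(\delta)$. Let $f(h)=(h^2-\tau^2)_+$. Then $\psi_\tau(\mu,\nu)=\mu^2+\nu^2-\E f(\mu+\nu G)$ and $|f'(h)|\le2h^2/\tau$, which gives
\[
\big|\partial_\nu\big(\psi_\tau(\mu,\nu)-\nu^2\big)\big|\le\frac2\tau\,\E\big[|G|(\mu+\nu G)^2\big]\le\frac4\tau(\mu^2+\nu^2).
\]
In a cell with $\sqrt k\,\nu_j\le1/\delta$ we have $|\nu_j-\tilde\nu_j|\le\eps/\sqrt k$, and the differences $\nu_j^2-\tilde\nu_j^2$ sum to zero. Replacing $\nu$ by $\tilde\nu$ in all these cells therefore changes the sum in \eqref{eq:lower} by at most
\[
\frac{4\eps}{\tau\sqrt k}\big(\|z\|^2+\|\nu\|^2+\|\tilde\nu\|^2\big)=\frac{12\eps}{\tau\sqrt k}=O(\delta).
\]
The other cells contain at most $\delta^2k$ indices, each of which contributes between $0$ and $\tau^2\le1/k$. Finally, by the triangle inequality in $L^2$, the function $(\mu,\nu)\mapsto(\sum_j\psi_\tau(\mu_j,\nu_j))^{1/2}$ is $1$-Lipschitz on $\R^{2N}$. By \eqref{eq:close}, replacing $(z,\tilde\nu)$ by $(Z,V)$ costs another $O(\delta)$.

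We conclude that $1/\Phi\le1/\Phi^*(t)+O(\delta)$, which is false for small $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A \emph{move at scale $\ell$} replaces $u$ by $u+\gamma\ell Pv$, for some $v\in\mathcal D(u,\ell)$. It preserves feasibility. Under the assumptions of Lemma~\ref{lem:dir}, one of the moves decreases $\|x-u\|^2$ by at least $\gamma^2\ell^2$. Let $\mathcal L(u,\ell)$ be the list of all vectors reached from $u$ by at most $\lceil3/\gamma^2\rceil$ moves. It has polynomial size. If $\|x-u\|\le2\ell$ and $\sigma_k(x)_2\le\eps\ell$, it contains a vector within $\ell$ of $x$.

Fix $J$ with $2^J\ge8\sqrt\Phi$. A \emph{round} starts from $u\in\F(y)$ with $\varsigma=\sigma_k(u)_2>0$. It applies $\mathcal L$ successively at the scales $2^{J-1}\varsigma/4,\ 2^{J-2}\varsigma/4,\dots,\varsigma/4$, each time to every vector obtained so far. It returns a vector $u'$ of the final list with the least $\sigma_k(u')_2$. A round takes polynomial time, and $\sigma_k(u')_2\le\varsigma$.

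If $\sigma_k(x)_2\le\eps\varsigma/4$, then \eqref{eq:proxy} gives $\|x-u\|\le2\sqrt\Phi\,\varsigma\le2^J\varsigma/4$. The final list then contains a vector within $\varsigma/4$ of $x$, and $\sigma_k(u')_2\le\varsigma/2$. In all cases,
\[
\sigma_k(u')_2\le\max\big(\varsigma/2,\ 4\sigma_k(x)_2/\eps\big).
\]
Start from the vector of least norm in $\F(y)$ and perform $L$ rounds, stopping if $\varsigma=0$. The result satisfies \eqref{eq:goal}.
\end{proof}

\begin{remark}
We add two comments on this result.
\begin{enumerate}[(i)]
\item Under the assumptions on $A$ in Remark~\ref{rem:rip}(ii), Theorems~\ref{thm:main} and~\ref{thm:num} give damping for $\delta_{2k}\le2/3$. By Proposition~\ref{prop:supp}, the support is then identified on $\Ss^2_{\eta,k,r}$ for $r\ge7\eta$. The methods of Proposition~\ref{prop:fail} can fail as soon as $\delta_{2k}>2-\sqrt2\approx0.586$.
\item The degree of the polynomial bounding the running time is very large, and grows as $\Phi$ approaches $\Phi^*(t)$. We do not propose the decoder for practical use.
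\end{enumerate}
\end{remark}

\section{Optimality of the thresholds}\label{sec:hard}

\subsection{The hardness assumption}

Let $(\kappa_c)$ be a finite family of Lipschitz functions $\R\to[0,1]$ with sum $1$. Let $w$ be uniform on the unit sphere of $\R^D$. A sample of the \emph{Gaussian single-index model} is a standard Gaussian vector $b\in\R^D$, together with a label which equals $c$ with probability $\kappa_c(\langle b,w\rangle)$.

\begin{hypothesis}
Fix such a family with $\E[G\kappa_c(G)]=\E[(G^2-1)\kappa_c(G)]=0$ for all $c$. Then no polynomial-time algorithm, given $O(D)$ independent samples, returns $\hat w$ with $\|\hat w-w\|\le1/2$ with probability tending to one as $D\to\infty$.
\end{hypothesis}

The moment conditions say that the generative exponent of the model is at least three. For such models, Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB} proved lower bounds of order $D^{3/2}$ samples for statistical query and low-degree algorithms, see also \cite{DKS}. Hypothesis (H) is a weak form of the conjecture that these bounds hold for all efficient algorithms, as it only excludes a linear number of samples. The known lattice-based attacks, such as \cite{ZSWB}, need essentially noiseless data, which a fixed Lipschitz family does not provide.

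\subsection{Hiding a profile in the kernel}

\begin{lemma}\label{lem:hide}
Assume (H), and let $1\le p\le2$. If some profile has $\Lambda_p(X,c)>1/\Phi$, then there is no $(p,t,\Phi)$-damping decoder.
\end{lemma}
\begin{proof}
Suppose that such a decoder exists, with constant $C\ge1$. Scale $X$ so that $\E Z^2=1$. Then $\mu_0\le\E|H_\theta|^p\le1$ for all $\theta$, with some $\mu_0>0$. Choose $1/\Phi<\lambda_1<\lambda_2<\Lambda_p(X,c)$, and for each $\theta$ a number $\tau_\theta$ with
\begin{equation}\label{eq:tau}
\E\min(|H_\theta|,\tau_\theta)^p-t\rho\tau_\theta^p\ge\lambda_2\,\E|H_\theta|^p .
\end{equation}
In particular, $t\rho\tau_\theta^p\le1$. We fix a small $\eps<(\lambda_2-\lambda_1)\mu_0/2$, then a large integer $N_0$, and put $N=N_0D$ and $k=\lceil(1+\eps)\rho N\rceil$. Unless stated otherwise, the estimates below hold with probability tending to one.

\emph{Step 1: the instance.} If $V>0$ on the label $c$, let $f_c$ be the conditional density of $\sqrt{1-\eps^2}\,Z/V+\eps G$ given $c$, relative to the standard normal law. Otherwise let $f_c=1$. Each $f_c$ is bounded and Lipschitz, and defines a law with mean $0$ and variance $1$. For a small constant $\kappa>0$, put $\kappa_c=\kappa\,\Prob(c)f_c$, and add one dummy label with the function $1-\sum_c\kappa_c$. This family satisfies the conditions of (H).

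Among $\lceil2N/\kappa\rceil$ samples, at least $N$ do not have the dummy label. Call the first $N$ of them $(b_j,c_j)$. Given $w$, they can be coupled with independent copies $(X_j,c_j,G_j)$ of $(X,c,G)$ so that
\[
V_j\langle b_j,w\rangle=\sqrt{1-\eps^2}\,Z_j+\eps V_jG_j,
\]
while the components of the $b_j$ orthogonal to $w$ are independent standard Gaussian vectors. Let $B\in\R^{N\times D}$ have the rows $V_jb_j^T$, and let $u_j=\E[X\mid c=c_j]$. Choose $A$ with orthonormal rows and $\ker A=\operatorname{range}B$, and put $y=Au$. All of these are computable from the samples.

The vector $x=u+Bw$ lies in $\F(y)$, and $\E(x_j-X_j)^2\le2\eps^2$. At most $k$ of the $X_j$ are nonzero, so that
\begin{equation}\label{eq:near}
\sigma_k(x)_p\le2\eps N^{1/p}.
\end{equation}

\emph{Step 2: the folding factor.} Fix a unit vector $v$, with $\langle v,w\rangle\ge0$ after a change of sign. The entries of $Bv$ are independent copies of $H_\theta$, where $\cos\theta=\sqrt{1-\eps^2}\langle v,w\rangle$. By \eqref{eq:tau}, the mean of
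\[
N^{-1}\big(\SP^p_{\tau_\theta}(Bv)-s\tau_\theta^p-\lambda_1\|Bv\|_p^p\big)
\]
is at least $(\lambda_2-\lambda_1)\mu_0-\eps-o(1)$. The variables $|H_\theta|^p$ are uniformly subexponential. By Bernstein's inequality and \eqref{eq:SP}, the estimates
\begin{equation}\label{eq:net}
\sigma_s(Bv)_p^p\ge\lambda_1\|Bv\|_p^p,\qquad\|Bv\|_p^p\ge\mu_0N/2
\end{equation}
fail with probability at most $2e^{-c_1N}$, where $c_1>0$ does not depend on $v$ or $N_0$.

The $b_j^T$ are rows of a standard Gaussian matrix with $\lceil2N/\kappa\rceil$ rows. Hence $\|B\|\le C_1\sqrt N$, with $C_1$ independent of $N_0$. The functions $N^{-1/p}\sigma_s(Bv)_p$ and $N^{-1/p}\|Bv\|_p$ are then $C_1$-Lipschitz in $v$. Take a $\zeta$-net of the sphere with at most $(3/\zeta)^D$ points. We choose first $\zeta$ small, and then $N_0>\log(3/\zeta)/c_1$. Then \eqref{eq:net} holds on the net, and consequently
\[
\sigma_s(Bv)_p^p\ge\|Bv\|_p^p/\Phi,\qquad\|Bv\|_p^p\ge\mu_0N\|v\|^p/4\qquad\text{for all }v\in\R^D .
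\]
In particular, $\Phi_{s,p}(A)\le\Phi$.

\emph{Step 3: recovery of $w$.} Run the decoder with $L=N$. By \eqref{eq:near}, $\|x-x^*\|_p\le3C\eps N^{1/p}$. Let $\hat w$ minimize $\|u+Bv-x^*\|_p$ over $v$. Then $\|B(\hat w-w)\|_p\le6C\eps N^{1/p}$, and so $\|\hat w-w\|\le6C\eps(4/\mu_0)^{1/p}$. For small $\eps$ this contradicts (H).
\end{proof}

\begin{theorem}\label{thm:hard}
Assume (H), and let $t\ge2$. There is no $(2,t,\Phi)$-damping decoder for $\Phi>\Phi^*(t)$. For $1\le p<2$, there is no $(p,t,\Phi)$-damping decoder for $\Phi>\Psi_p(t)$.
\end{theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:hide} and the definition of $\Phi^*(t)$. For the second, choose $1/\Phi<\lambda<1/\Psi_p(t)$, and $\alpha$ such that the quotient in \eqref{eq:Psi} is below $1/\lambda$. We construct a profile with $\Lambda_p\ge\lambda$. We may use a finite measure in place of a probability, since normalizing it does not change $\Lambda_p$.

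On the first label, $X=1+\alpha$ with mass $1$ and $X=0$ with mass $1/\alpha$, so that $Z$ takes the values $1$ and $-\alpha$. The second label has total mass $M$. On it, $X=\pm1$ with mass $\omega/2$ each and $X=0$ otherwise, so that $V^2=\omega/M$. Let $n_i(\theta)$ and $d_i(\theta)$ be the integrals of $\min(|H_\theta|,\alpha)^p$ and of $|H_\theta|^p$ over the $i$-th label.

The function $g=n_1-t\alpha^p-\lambda d_1$ is continuous and does not depend on $\omega$ or $M$. Moreover,
\[
g(0)=\alpha^{p-1}\big(1-(t-1)\alpha\big)-\lambda(1+\alpha^{p-1})>0 .
\]
Fix $\omega,\theta_0>0$ with $g\ge(t+2)\omega$ on $[0,\theta_0]$. On the second label, the part $X\ne0$ contributes at most $\omega$ to $d_2-n_2$. The part $X=0$ contributes at most $M\alpha^{p-4}\E(VG)^4=3\alpha^{p-4}\omega^2/M$. For large $M$ we thus have $d_2-n_2\le2\omega$, and
\[
n_1+n_2-t(1+\omega)\alpha^p-\lambda(d_1+d_2)\ge g-(t+2)\omega+(1-\lambda)d_2 .
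\]
The right-hand side is nonnegative on $[0,\theta_0]$. On $[\theta_0,\pi/2]$ we have
\[
d_2\ge(M-\omega)(\omega/M)^{p/2}\,\E|G\sin\theta_0|^p,
\]
which tends to infinity with $M$ because $p<2$. Hence the choice $\tau=\alpha$ gives $\Lambda_p\ge\lambda$ for large $M$, and Lemma~\ref{lem:hide} applies.
\end{proof}

\subsection{A consequence for the restricted isometry property}

Let $\varkappa_s(A)$ be the ratio of the largest to the smallest value of $\|Av\|^2$ over $s$-sparse unit vectors. By \cite{CZ}, $\ell_1$-minimization is robust to measurement noise if $\varkappa_s(A)<\Psi_2(t)$. The construction above shows that little room is left here.

\begin{proposition}\label{prop:rip}
Assume (H), and let $t\ge2$ and $\varkappa>\Psi_2(t)+1$. No polynomial-time algorithm recovers every $k$-sparse $X$ with error $O(\eta/\min_v\|Av\|)$ from $\eta$ and $y$, where $\|y-AX\|\le\eta$, for all $A$ with $\varkappa_s(A)\le\varkappa$. The minimum is over $s$-sparse unit vectors.
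\end{proposition}
\begin{proof}
Apply Step 1 of Lemma~\ref{lem:hide}, without rescaling, to a Bernoulli variable with mean $\rho$ and a single label. Write $X=(X_j)$, so that $\|x-X\|\le2\eps\sqrt{\rho N}$. Here $o(1)$ denotes terms which are arbitrarily small if $\rho$, $\eps$ and $1/N_0$ are small and $D$ is large. Let $W=\R\one+\operatorname{range}B$, with orthogonal projection $P_W$, and put
\[
Av=\big(v-P_Wv,\ \langle\one,v\rangle/\sqrt s\big)\in W^\perp\times\R,\qquad y=\big(0,\ \rho N/\sqrt s\big).
\]
Since $x\in W$, we have $\|y-AX\|\le3\eps\sqrt{\rho N}$.

Write $W=\R x+W_0$ with $W_0=\R\one+B(w^\perp)$. On $w^\perp$, the matrix $B$ is a multiple of a standard Gaussian matrix. The latter has least singular value at least $\sqrt N/2$, and its range is almost orthogonal to $\one$. All its submatrices with $s$ rows have norm $O(\sqrt D+\sqrt{s\log(eN/s)})$. Hence $W_0$ is orthogonal, up to $o(1)$, to all $s$-sparse vectors, and in particular to $X$. For a unit vector $v$ supported in a set $T$ of size $s$, this gives
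\[
2\ge\|Av\|^2\ge1-\langle v,e\rangle^2+\langle v,f\rangle^2-o(1),\qquad e=X|_T/\|X\|,\quad f=\one_T/\sqrt s .
\]
With $\beta=\|e\|^2\le1$ we have $\langle e,f\rangle=\beta/\sqrt t+o(1)$. Up to $o(1)$, the top eigenvalue of $ee^T-ff^T$ is
\[
\tfrac12\Big(\beta-1+\sqrt{(1+\beta)^2-4\beta^2/t}\Big)\le\sqrt{1-1/t},
\]
as the left-hand side increases with $\beta$. Therefore
\[
\varkappa_s(A)\le\frac2{1-\sqrt{1-1/t}}+o(1)=\Psi_2(t)+1+o(1).
\]
The algorithm would thus find $x$ up to $O(\eps\sqrt{\rho N})$. For large $N_0$, the net argument of Lemma~\ref{lem:hide} gives $\|Bv\|\ge\frac12\sqrt{\rho N}\|v\|$ for all $v$. Least squares then finds $w$ up to $O(\eps)$, against (H).
\end{proof}

\begin{remark}
Let us delimit what has been shown.
\begin{enumerate}[(i)]
\item Under (H), Theorems~\ref{thm:l1}--\ref{thm:hard} decide the existence of a damping decoder for all $p\in[1,2]$ and $t\ge2$, except at the critical value of $\Phi$.
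\item The hard signals contain a small amount of noise. We make no hardness claim for noiseless recovery, or for exact support identification on $\Ss^p_{\eta,k,r}$.
\item For the usual restricted isometry constant $(\varkappa_{2k}-1)/(\varkappa_{2k}+1)$, without a bound on $\|A\|$, Proposition~\ref{prop:rip} places the limit of robust polynomial-time recovery between $1/\sqrt2\approx0.7071$ and $0.7446$, under (H). We do not determine its exact value.
\end{enumerate}
\end{remark}

\section{Numerical value of the threshold}\label{sec:num}

The following bounds use only finitely many values of the normal distribution function and of its density $\varphi$.

\begin{theorem}\label{thm:num}
For $t\ge2$ we have $7t-5<\Phi^*(t)\le10t+2$. Moreover, $9.3<\Phi^*(2)\le10$.
\end{theorem}
\begin{proof}
\emph{Step 1: a scalar inequality.} We claim that for each $\beta\in(0,1)$ there is an event $\mathcal E$ of probability $1-\beta$ such that
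\begin{equation}\label{eq:m}
\chi(\beta):=\E\big[(\sqrt\beta+G/3)^2\,\one_{\mathcal E}\big]\le\min\Big(\frac17,\ \frac{1+\beta}{8.4}\Big).
\end{equation}
For $\beta>1/2$, let $\mathcal E$ be the intersection of $\{G<0\}$ with an independent event. Then
\[
\chi(\beta)=(1-\beta)\big(\beta-\tfrac43\varphi(0)\sqrt\beta+\tfrac19\big)\le(1-\beta)\big(\beta-\tfrac14\big)\le\tfrac9{64},
\]
which suffices. For $\beta\le1/2$, let $\mathcal E=\{G<q\}$, where $q\ge0$. Then
\[
\chi(\beta)=\beta(1-\beta)-\tfrac23\sqrt\beta\,\varphi(q)+\tfrac19\big(1-\beta-q\varphi(q)\big).
\]
With $R=\varphi(q)/\beta$ and $dq/d\beta=-1/\varphi(q)$, differentiation gives
\[
\chi''(\beta)+2=\frac2{3\sqrt\beta}\Big(\frac R4+\frac1R-q+\frac q{3R\sqrt\beta}\Big).
\]
This is nonnegative for $q\le1$, because $R/4+1/R\ge1$. For $q>1$ it is nonnegative as well, since the Mills inequalities $q\le R\le q+1/q$ yield
\[
\frac1{3\sqrt\beta}\ge\tfrac12e^{q^2/4}\ge\tfrac12e^{q-1}\ge q-\tfrac34\ge R\Big(1-\frac1q\Big).
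\]
On an interval $[\beta_0,\beta_1]$, the function $\chi$ therefore exceeds its linear interpolant by at most $(\beta-\beta_0)(\beta_1-\beta)$. The values
\[
\begin{array}{c|cccccc}
\beta&0&0.1&0.2&0.3&0.4&0.5\\\hline
\chi(\beta)\le&0.1112&0.1281&0.1393&0.1406&0.1329&0.1175
\end{array}
\]
now give $\chi\le0.1425$ and $\chi\le0.119(1+\beta)$, which proves \eqref{eq:m}.

\emph{Step 2: the lower bounds.} Given a profile, choose $a=\cos\theta$ and $b=\sin\theta$ with $b=a/(3\sqrt{t-1})$. Condition on a label, and let $\pi$ be the conditional probability of $X\ne0$. We bound $\E\min(H_\theta^2,\tau^2)-t\pi\tau^2$ for all $\tau$. It is nonpositive if $V=0$ or $t\pi\ge1$.

Otherwise, scale so that $V=1$, and put $o=\pi/(1-\pi)$ and $\beta=(t-1)o\in(0,1)$. By the Cauchy--Schwarz inequality, the conditional mean $U$ of $X$ satisfies $U^2\le\pi(U^2+1)$, that is, $U^2\le o$. On $\{X=0\}$ we have $H_\theta=-aU+bG$, and $\psi_\tau(\mu,b)$ increases with $|\mu|$. Hence
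\begin{align*}
\E\min(H_\theta^2,\tau^2)-t\pi\tau^2
&\le(1-\pi)\big(\psi_\tau(a\sqrt o,b)-\beta\tau^2\big)\\
&\le(1-\pi)\,\E\big[(a\sqrt o+bG)^2\,\one_{\mathcal E}\big]
=\frac{a^2\chi(\beta)}{t-1+\beta}\le\frac{a^2}{7(t-2)+8.4}.
\end{align*}
Undoing the scaling and averaging over the labels, we obtain
\[
\Phi^*(t)\ge(7t-5.6)\Big(1+\frac1{9(t-1)}\Big).
\]
This exceeds $7t-5$, and it exceeds $9.3$ for $t=2$.

\emph{Step 3: the general upper bound.} Take a single label and a Bernoulli variable with $\rho=1/(5t+1)$, scaled so that $V=1$. Then $o=\rho/(1-\rho)\le1/10$ and $t\rho=(1-\rho)/5$. Let $Y=-a\sqrt o+bG$. Choose $\tau$ and an event $\mathcal E$ of probability $4/5$ with $|Y|\le\tau$ on $\mathcal E$ and $|Y|\ge\tau$ outside. Every event of this probability satisfies $|\E[G\one_{\mathcal E}]|\le0.28$ and $\E[G^2\one_{\mathcal E}]\ge0.35$. Discarding the part $X\ne0$, the numerator in Definition~\ref{def:profile} is at least
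\[
(1-\rho)\,\E[Y^2\one_{\mathcal E}]\ge(1-\rho)\big(0.8\,a^2o-0.56\,ab\sqrt o+0.35\,b^2\big)\ge(1-\rho)\frac o2=\frac\rho2 .
\]
Hence $\Phi^*(t)\le10t+2$.

\emph{Step 4: the upper bound for $t=2$.} Take instead $\rho=1/6$, so that $Z=\sqrt5$ or $Z=-1/\sqrt5$. With $\omega=\tan\theta$, we have to show that
\[
T(\omega):=\sup_\tau\Big(\tfrac56\psi_\tau(1/\sqrt5,\omega)+\tfrac16\psi_\tau(\sqrt5,\omega)-\tfrac13\tau^2\Big)\ge\frac{1+\omega^2}{10}.
\]
The choice $\tau=\omega$ gives $T(\omega)\ge(\psi_1(0,1)-\frac13)\omega^2=(\frac23-2\varphi(1))\omega^2\ge0.18\,\omega^2$. This settles $\omega\ge1.2$, and likewise $\theta=\pi/2$. Direct evaluation gives
\[
\begin{array}{c|ccccc}
\omega&0&0.25&0.4&0.7&1.2\\\hline
\tau&0.447&0.66&0.78&1.07&1.43\\
T(\omega)\ge&0.133&0.110&0.124&0.20&0.41
\end{array}
\]
As in \eqref{eq:SP}, $T(\omega)$ is the infimum of $\E[(Z+\omega G)^2\one_{\mathcal E}]$ over events of probability $2/3$. Hence $T(\omega)-\omega^2$ is concave. It follows that $F(\omega)=T(\omega)-(1+\omega^2)/10$ is nonnegative on $[\omega_0,\omega_1]$ whenever it is nonnegative at the endpoints and
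\[
\sqrt{F(\omega_0)}+\sqrt{F(\omega_1)}\ge\sqrt{0.9}\,(\omega_1-\omega_0).
\]
The table verifies this condition on each of the four intervals.
\end{proof}

\end{document}
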